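\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Path regularity of coupled McKean-Vlasov FBSDEs with a Lipschitz decoupling field: a proof without derivatives}
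\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
This paper gives a short proof of the path regularity theorem of Reisinger, Stockinger and Zhang for coupled McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs) with Lipschitz coefficients. For a solution $(X,Y,Z)$ with a Lipschitz decoupling field and a second moment bound, the theorem bounds $Z$ by the diffusion coefficient and shows that $X$ and $Y$ are $1/2$-H\"older continuous in $L^p$, $p\ge2$. If the diffusion coefficient is also $1/2$-H\"older in time and does not depend on the law of $Z$, it gives the $L^p$-path regularity of a version of $Z$. We derive these results from one inequality, obtained by adding an adapted drift to the Brownian motion. No Malliavin calculus, variational equation, mollification or representation formula for $Z$ is used. The proof also lowers the integrability required of the initial condition from $L^{p+\varepsilon}$ to $L^p$.

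\section{Introduction}

The subject of this paper is the time regularity of solutions to coupled MV-FBSDEs. Fix $T>0$ and a complete probability space $(\Omega,\cF,\PP)$ carrying a $d$-dimensional Brownian motion $W$. Let $\FF=(\cF_t)_{t\in[0,T]}$ be the completed, and hence right-continuous, filtration generated by $W$ and an independent $\sigma$-algebra $\cF_0$. Given $\xi_0\in L^2(\cF_0;\R^n)$, the system reads
\begin{equation}\label{eq:mv}
\begin{aligned}
\dd X_t&=b(t,X_t,Y_t,\PP_{(X_t,Y_t,Z_t)})\,\dd t+\sigma(t,X_t,Y_t,\PP_{(X_t,Y_t,Z_t)})\,\dd W_t, & X_0&=\xi_0,\\
\dd Y_t&=-f(t,X_t,Y_t,Z_t,\PP_{(X_t,Y_t,Z_t)})\,\dd t+Z_t\,\dd W_t, & Y_T&=g(X_T,\PP_{X_T}).
\end{aligned}
\end{equation}
Here $(X,Y,Z)$ takes values in $\R^n\times\R^m\times\R^{m\times d}$ and $\PP_U$ is the law of $U$. The coefficients are Lipschitz continuous, and $\sigma$ may be degenerate.

Reisinger, Stockinger and Zhang \cite[Theorem 2.1]{RSZ} proved a path regularity theorem for solutions that satisfy a second moment bound and have the form $Y_t=v(t,X_t)$ with $v$ Lipschitz in space. Its main part assumes that $\sigma$ is $1/2$-H\"older in time and does not depend on the law of $Z$. It states that, for $p\ge2$ and $\xi_0\in L^{p+\varepsilon}$,
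\begin{equation}\label{eq:intro}
\sum_{i=0}^{N-1}\E\bigg[\Big(\int_{t_i}^{t_{i+1}}|Z_r-Z_{t_i}|^2\,\dd r\Big)^{p/2}+\Big(\int_{t_i}^{t_{i+1}}|Z_r-Z_{t_{i+1}}|^2\,\dd r\Big)^{p/2}\bigg]\le C_{(p,\xi_0)}|\pi|^{p/2}
\end{equation}
for all partitions $\pi=\{0=t_0<\dots<t_N=T\}$, where $|\pi|$ is the mesh. Estimates of this type govern the convergence rate of time-stepping schemes \cite{Zhang,LRS}.

The proofs of such estimates that we know for degenerate $\sigma$ follow Ma and Zhang \cite{MZ} and Zhang \cite{Zhang}. They rest on the formula $Z=\nabla Y(\nabla X)^{-1}\sigma$, in which $\nabla X$ and $\nabla Y$ solve the linearized equations. One smooths the coefficients, differentiates the solution, identifies $Z$, inverts $\nabla X$, estimates the three factors and passes to the limit; see \cite{IR,LRS}, and \cite{Ant} for a recent use of this approach. In \cite{RSZ} the formula is extended to non-differentiable coefficients by means of Malliavin calculus and weak limits of gradients, and the final estimates follow \cite{LRS}. The coupling method of Geiss and Ylinen \cite{GY}, applied to coupled FBSDEs by Zhou \cite{Zhou}, needs no derivatives. On a short interval, however, it estimates the size of $\int|Z_r|^2\,\dd r$, whereas \eqref{eq:intro} concerns the oscillation of $Z$.

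We shall estimate $Z$ by duality, without identifying it. Add an adapted drift $\psi$ to $W$. On a short time interval, this moves $X$ by an amount of the order of $\int\sigma\psi\,\dd r$. It moves $Y$ by $\int Z\psi\,\dd r$, plus a martingale and a small remainder. As $Y$ is a Lipschitz function of $X$, we obtain
\[
\bigg|\E\int Z_r\psi_r\,\dd r\bigg|\le C\,\E\sup_t\bigg|\int^t\sigma_r\psi_r\,\dd r\bigg|+\text{a term that can be absorbed}.
\]
The absolute value on the right stands outside the time integral, so cancellations in $\psi$ are kept. A drift aligned with $Z$ gives $|Z|\le C|\sigma|$. A drift built from the increments of $Z$, each compensated one step earlier by its conditional mean, bounds $\sum_i\E|Z_{t_{i+1}}-Z_{t_i}|^p$. Jensen's inequality then yields \eqref{eq:intro}, and only $\xi_0\in L^p$ is needed.

Several ingredients have precedents. Adapted Girsanov perturbations were used by Bismut \cite{Bismut}, in infinitesimal form, to obtain integration by parts and martingale representation formulas. Finite perturbations combined with Lipschitz estimates appear in proofs of transportation inequalities, such as that of Djellout, Guillin and Wu \cite{DGW}. The transfer of a solution to another Brownian motion is the basis of \cite{GY,Zhou}. Obtaining a good version of $Z$ from a bound on its variation along partitions goes back to \cite{MZ}, where the conditional variation is used. To our knowledge, the duality inequality (Proposition \ref{prop:dual}) and its use in Proposition \ref{prop:var} are new.

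Section \ref{sec:result} contains the statement of the theorem, and Section \ref{sec:proof} its proof.

\medskip
\textbf{Notation.}
Matrices carry the Frobenius norm $|\cdot|$, so that $|AB|\le|A||B|$, and $A^*$ is the transpose of $A$. The spaces $\cS^p$ and $\cH^p$ consist of the progressively measurable processes with finite norms
\[
\|H\|_{\cS^p}=\E\Big[\esssup_{t\in[0,T]}|H_t|^p\Big]^{1/p},\qquad
\|H\|_{\cH^p}=\E\Big[\Big(\int_0^T|H_t|^2\,\dd t\Big)^{p/2}\Big]^{1/p}.
\]
A \emph{version} of $Z$ is a progressively measurable process equal to $Z$ $\dd\PP\otimes\dd t$-a.e. For a Euclidean space $E$, the set $\cP_2(E)$ of probability measures with $\|\nu\|_2^2=\int|x|^2\,\nu(\dd x)<\infty$ carries the $2$-Wasserstein distance $\cW_2$. The Dirac mass at the origin is $\boldsymbol\delta_0$.

\section{Path regularity of MV-FBSDEs with a decoupling field}\label{sec:result}

We work under the standing assumption of \cite{RSZ}. Write $\cP_2=\cP_2(\R^n\times\R^m\times\R^{m\times d})$.

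\begin{Assumption}\label{H}
The functions $(b,\sigma):[0,T]\times\R^n\times\R^m\times\cP_2\to\R^n\times\R^{n\times d}$, $f:[0,T]\times\R^n\times\R^m\times\R^{m\times d}\times\cP_2\to\R^m$ and $g:\R^n\times\cP_2(\R^n)\to\R^m$ are measurable, and there are $L,K\ge0$ with the following properties.
\begin{enumerate}[(1)]
\item For every $t$, the functions $b(t,\cdot)$, $\sigma(t,\cdot)$, $f(t,\cdot)$ and $g$ are $L$-Lipschitz.
\item $\|b(\cdot,0,0,\boldsymbol\delta_0)\|_{L^2(0,T)}+\|f(\cdot,0,0,0,\boldsymbol\delta_0)\|_{L^2(0,T)}+|g(0,\boldsymbol\delta_0)|\le K$, and for every $\nu\in\cP_2(\R^{m\times d})$ we have $\|\sigma(\cdot,0,0,\boldsymbol\delta_0\times\nu)\|_{L^\infty(0,T)}\le K$.
\end{enumerate}
\end{Assumption}

An \emph{$L_v$-Lipschitz decoupling field} for a solution $(X,Y,Z)$ is a measurable function $v:[0,T]\times\R^n\to\R^m$ such that each $v(t,\cdot)$ is $L_v$-Lipschitz and, almost surely, $Y_t=v(t,X_t)$ for all $t$. The letter $C$ stands for a constant that may change from line to line. It depends only on $T$, the dimensions and the constants in the hypotheses, and not on $\xi_0$. We write $C_{(p)}$ if it also depends on $p$.

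\begin{Theorem}\label{thm:main}
Assume (H.\ref{H}) and let $\xi_0\in L^2(\cF_0;\R^n)$. Let $(X,Y,Z)\in\cS^2\times\cS^2\times\cH^2$ be a solution of \eqref{eq:mv} that has an $L_v$-Lipschitz decoupling field and satisfies $\|X\|_{\cS^2}+\|Y\|_{\cS^2}+\|Z\|_{\cH^2}\le M(1+\|\xi_0\|_{L^2})$, where $L_v,M\ge0$.
\begin{enumerate}[(1)]
\item\label{it:bound} We have $|Z_t|\le C|\sigma(t,X_t,Y_t,\PP_{(X_t,Y_t,Z_t)})|$ $\dd\PP\otimes\dd t$-a.e., and for all $p\ge2$,
\[
\|X\|_{\cS^p}+\|Y\|_{\cS^p}+\|Z\|_{\cS^p}\le C_{(p)}(1+\|\xi_0\|_{L^p}).
\]
\item\label{it:XY} For all $p\ge2$ and $0\le s\le t\le T$,
\[
\Big\|\sup_{s\le r\le t}|X_r-X_s|\Big\|_{L^p}+\Big\|\sup_{s\le r\le t}|Y_r-Y_s|\Big\|_{L^p}\le C_{(p)}(1+\|\xi_0\|_{L^p})|t-s|^{1/2}.
\]
\item\label{it:Z} Suppose also that $\sigma(t,x,y,\nu)$ depends on $\nu$ only through its marginal $\nu^{1,2}$ on $\R^n\times\R^m$, and that for some $C_\sigma\ge0$ and all $s,t,x,y,\nu$,
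\begin{equation}\label{eq:sigma}
|\sigma(s,x,y,\nu)-\sigma(t,x,y,\nu)|\le C_\sigma(1+|x|+|y|+\|\nu^{1,2}\|_2)|s-t|^{1/2}.
\end{equation}
Then $Z$ has a version such that, for all $p\ge2$ and all partitions $\pi=\{0=t_0<\dots<t_N=T\}$,
\begin{equation}\label{eq:pvar}
\bigg(\sum_{i=0}^{N-1}\E|Z_{t_{i+1}}-Z_{t_i}|^p\bigg)^{1/p}\le C_{(p)}(1+\|\xi_0\|_{L^p})
\end{equation}
and
\begin{equation}\label{eq:path}
\begin{split}
&\bigg(\sum_{i=0}^{N-1}\E\bigg[\Big(\int_{t_i}^{t_{i+1}}|Z_r-Z_{t_i}|^2\,\dd r\Big)^{p/2}+\Big(\int_{t_i}^{t_{i+1}}|Z_r-Z_{t_{i+1}}|^2\,\dd r\Big)^{p/2}\bigg]\bigg)^{1/p}\\
&\qquad\le C_{(p)}(1+\|\xi_0\|_{L^p})|\pi|^{1/2}.
\end{split}
\end{equation}
Both estimates also hold for any version of $Z$ that is continuous in probability.
\end{enumerate}
\end{Theorem}

\begin{Remark}
This is \cite[Theorem 2.1]{RSZ}, with the additional estimate \eqref{eq:pvar} and with $\|\xi_0\|_{L^p}$ in place of $\|\xi_0\|_{L^{p+\varepsilon}}$ in \eqref{eq:path}. Since \eqref{eq:path} involves values of $Z$ at fixed times, a version has to be chosen. In \cite{RSZ} the choice is made implicitly by the representation formula. That version is continuous under the assumptions of Item (\ref{it:Z}), so it is covered by the last sentence of the theorem.
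\end{Remark}

\begin{Remark}
In \cite[(2.2)]{RSZ} the power $1/p$ is printed directly after the expectation. It has to be read as applying to the whole sum, in agreement with \cite[(1.3)]{RSZ}, which is \eqref{eq:intro}. Indeed, take $n=m=d=1$, $b=f=0$, $\sigma=x$, $g=x$ and $\xi_0=1$. Then $X=Y=Z$ is an exponential martingale, and every version satisfies $\E|Z_r-Z_{t_i}|^2\ge r-t_i$ for a.e.\ $r>t_i$. For $p=2$, the sum of the termwise square roots is thus at least $T/\sqrt2$ for every partition.
\end{Remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We fix a solution $\Theta=(X,Y,Z)$ as in the theorem, with decoupling field $v$. The assumptions of Item (\ref{it:Z}) are not needed until the final part of the proof. Set $Z_t=0$ on the null set of times at which $Z_t\notin L^2$, and write
\[
\mu_t=\PP_{\Theta_t},\qquad b_t=b(t,X_t,Y_t,\mu_t),\qquad\sigma_t=\sigma(t,X_t,Y_t,\mu_t),\qquad f_t=f(t,\Theta_t,\mu_t).
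\]
By (H.\ref{H}), the last three processes belong to $\cH^2$. The flow $(\mu_t)$ stays fixed throughout.

Besides Girsanov's theorem and Gronwall's lemma, we use two classical results.
\begin{itemize}
\item The Burkholder-Davis-Gundy (BDG) inequalities: if $U$ is a continuous local martingale in a Euclidean space with $U_0=0$ and total quadratic variation $[U]$, then $\E\sup_t|U_t|^p$ and $\E([U]^{p/2})$ are comparable for each $p\ge1$ \cite[Section IV.4]{RY}. We also use the case $p=1$ for discrete-time martingales, where $[U]=\sum_k|U_k-U_{k-1}|^2$ \cite{Davis}.
\item Lebesgue's differentiation theorem for $L^1(\Omega)$-valued functions: if $H$ is jointly measurable and $\E\int_0^T|H_r|\,\dd r<\infty$, then $h^{-1}\int_s^{s+h}\E|H_r-H_s|\,\dd r\to0$ as $h\downarrow0$, for a.e.\ $s$ \cite[Section II.2]{DU}. We call such an $s$ a Lebesgue point of $H$.
\end{itemize}

The first lemma evaluates the given solution along a shifted Brownian path.

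\begin{Lemma}\label{lem:shift}
Let $a\in[0,T)$, and let $\psi$ be an $\R^d$-valued progressively measurable process with $|\psi|\le1$ that vanishes on $[0,a)$. Then there is a progressively measurable triple $\Theta'=(X',Y',Z')$, with $X',Y'$ continuous and $(X'_a,Y'_a)=(X_a,Y_a)$, such that
\begin{equation}\label{eq:shift}
\dd X'_t=b'_t\,\dd t+\sigma'_t(\dd W_t+\psi_t\,\dd t),\qquad
\dd Y'_t=-f'_t\,\dd t+Z'_t(\dd W_t+\psi_t\,\dd t),
\end{equation}
where $(b'_t,\sigma'_t)=(b,\sigma)(t,X'_t,Y'_t,\mu_t)$ and $f'_t=f(t,\Theta'_t,\mu_t)$. Moreover, $\|X'\|_{\cS^1}+\|Z'\|_{\cH^1}<\infty$, and almost surely $|Y'_t-Y_t|\le L_v|X'_t-X_t|$ for all $t$.
\end{Lemma}

\begin{proof}
Put $W'=W+\int_0^\cdot\psi_r\,\dd r$ and $\dd\QQ=\exp(-\int_0^T\psi_r^*\,\dd W_r-\frac12\int_0^T|\psi_r|^2\,\dd r)\,\dd\PP$. By Girsanov's theorem, $W'$ is an $\FF$-Brownian motion under $\QQ$, and $\QQ=\PP$ on $\cF_0$. Let $\iota$ be the identity map of $\Omega$, viewed as a random element of $(\Omega,\cF_0)$. Then $(\iota,W')$ has the same law under $\QQ$ as $(\iota,W)$ under $\PP$.

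View $\Theta$ as a random element of $C([0,T];\R^{n+m})\times L^2(0,T;\R^{m\times d})$. By the definition of $\FF$, we have $\Theta=\Phi(\iota,W)$ a.s.\ for a measurable map $\Phi$. Set $\Theta'=\Phi(\iota,W')$, so that $(\iota,W',\Theta')$ has the same law under $\QQ$ as $(\iota,W,\Theta)$ under $\PP$.

For each $t$, the restriction $\Theta|_{[0,t]}$ is a.s.\ a measurable function of $(\iota,W|_{[0,t]})$. Hence $\Theta'|_{[0,t]}$ is a.s.\ the same function of $(\iota,W'|_{[0,t]})$. It follows that $\Theta'=\Theta$ on $[0,a]$ and that $\Theta'$ is adapted. We represent $Z'$ by the left derivative of $\int_0^\cdot Z'_r\,\dd r$, set to $0$ where it does not exist, which is progressively measurable.

An It\^o integral is a limit in probability of Riemann sums in which the integrand is averaged over the preceding step. The equations in \eqref{eq:mv}, with $(\mu_t)$ fixed, are therefore properties of the law of $(W,\Theta)$, and they hold for $(W',\Theta')$ under $\QQ$. As $\QQ$ and $\PP$ are equivalent, this is \eqref{eq:shift}. Likewise $Y'_t=v(t,X'_t)$ a.s.\ for each $t$, which by continuity gives the bound on $Y'-Y$. Finally, $\sup_t|X'_t|$, $(\int_0^T|Z'_r|^2\,\dd r)^{1/2}$ and $\dd\PP/\dd\QQ$ all lie in $L^2(\QQ)$. The first two are thus $\PP$-integrable.
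\end{proof}

Comparing $\Theta'$ with $\Theta$ gives the inequality on which the whole proof rests.

\begin{Proposition}\label{prop:dual}
There are $\tau,C_0>0$, depending only on $L$, $L_v$ and the dimensions, with the following property. If $0\le a<c\le T$ with $c-a\le\tau$, and $\phi$ is a bounded progressively measurable $\R^{d\times m}$-valued process, then
\begin{equation}\label{eq:dual}
\E\int_a^c\tr(Z_r\phi_r)\,\dd r\le C_0\,\E\sup_{a\le t\le c}\bigg|\int_a^t\sigma_r\phi_r\,\dd r\bigg|+\frac12\,\E\sup_{a\le t\le c}\bigg|\int_a^tZ_r\phi_r\,\dd r\bigg|.
\end{equation}
\end{Proposition}

\begin{proof}
Both sides are positively homogeneous in $\phi$, so we may assume that $|\phi|\le1$. We may also assume that $\phi$ vanishes on $[0,a)$. Let $\psi$ be a column of $\phi$, take $\Theta'$ from Lemma \ref{lem:shift}, and write $\delta X=X'-X$, $\delta b=b'-b$, and so on. For $t\in[a,c]$,
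\begin{align}
\delta X_t&=A_t+\int_a^t(\delta b_r+\delta\sigma_r\psi_r)\,\dd r+\int_a^t\delta\sigma_r\,\dd W_r,\label{eq:dX}\\
\delta Y_t&=B_t+R_t+U_t,\label{eq:dY}
\end{align}
where
\[
A_t=\int_a^t\sigma_r\psi_r\,\dd r,\quad B_t=\int_a^tZ_r\psi_r\,\dd r,\quad R_t=\int_a^t(\delta Z_r\psi_r-\delta f_r)\,\dd r,\quad U_t=\int_a^t\delta Z_r\,\dd W_r.
\]
Since $|\delta Y|\le L_v|\delta X|$ and $|\psi|\le1$,
\[
|\delta b|+|\delta\sigma|\le C|\delta X|,\qquad|\delta Z\psi-\delta f|\le C(|\delta X|+|\delta Z|).
\]
Write $\|H\|=\E\sup_{a\le t\le c}|H_t|$. By Lemma \ref{lem:shift} and BDG, this is finite for $\delta X$, $\delta Y$, $A$, $B$, $R$ and $U$. In particular, $U$ is a martingale. In the rest of this proof $\tau\le1$, and $C$ depends only on $L$, $L_v$ and the dimensions.

By \eqref{eq:dX} and BDG, $\|\delta X\|\le\|A\|+C\sqrt\tau\,\|\delta X\|$. For small $\tau$, therefore,
\[
\|\delta X\|\le2\|A\|,\qquad\|\delta Y\|\le2L_v\|A\|.
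\]
By the Cauchy-Schwarz inequality and BDG, $\E\int_a^c|\delta Z_r|\,\dd r\le C\sqrt\tau\,\|U\|$. Using $U=\delta Y-B-R$, we get
\[
\|R\|\le C\sqrt\tau\,(\|\delta X\|+\|U\|)\le C\sqrt\tau\,(\|A\|+\|B\|+\|R\|).
\]
Hence $\|R\|\le C\sqrt\tau\,(\|A\|+\|B\|)$ for small $\tau$. Taking expectations in \eqref{eq:dY} now gives
\[
|\E B_c|\le\|\delta Y\|+\|R\|\le C\|A\|+C\sqrt\tau\,\|B\|.
\]
If $\psi$ is the $j$-th column of $\phi$, then $A$ and $B$ are the $j$-th columns of $\int_a^\cdot\sigma_r\phi_r\,\dd r$ and $\int_a^\cdot Z_r\phi_r\,\dd r$, and $|\E B_c|$ bounds the $j$-th diagonal entry of $\E\int_a^cZ_r\phi_r\,\dd r$. Sum over $j=1,\dots,m$ and take $\tau$ so small that $mC\sqrt\tau\le1/2$.
\end{proof}

Our first choice of $\phi$ bounds $Z$, and the moment estimates follow in the usual way.

\begin{Lemma}\label{lem:bound}
We have $|Z_t|\le2C_0|\sigma_t|$ $\dd\PP\otimes\dd t$-a.e. Moreover, there are a random variable $G$ and a deterministic function $\beta$ such that
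\begin{equation}\label{eq:G}
|X_t|+|Y_t|+|Z_t|+|\sigma_t|\le G,\qquad|b_t|+|f_t|\le\beta_t+G\qquad\dd\PP\otimes\dd t\text{-a.e.},
\end{equation}
and $\|G\|_{L^p}+\|\beta\|_{L^2(0,T)}\le C_{(p)}(1+\|\xi_0\|_{L^p})$ for all $p\ge2$.
\end{Lemma}

\begin{proof}
Let $\Gamma=\{(t,\omega):|Z_t|>2C_0|\sigma_t|\}$, and take $\phi=Z^*/|Z|$ on $\Gamma$ and $\phi=0$ elsewhere. Then $\tr(Z\phi)=\mathbf 1_\Gamma|Z|$ and $|\phi|=\mathbf 1_\Gamma$, so \eqref{eq:dual} gives
\[
\E\int_a^c\mathbf 1_\Gamma\big(\tfrac12|Z_r|-C_0|\sigma_r|\big)\,\dd r\le0
\]
on every interval of length at most $\tau$. Hence $\Gamma$ is a null set.

Put $\kappa=1+\|\xi_0\|_{L^2}$. We have $|v(t,0)|\le\|Y_t\|_{L^2}+L_v\|X_t\|_{L^2}\le C\kappa$, and thus $|Y_t|\le C(\kappa+|X_t|)$. Also,
\[
\cW_2(\mu_t,\boldsymbol\delta_0\times\PP_{Z_t})\le C\kappa,\qquad\cW_2(\mu_t,\boldsymbol\delta_0)\le C\kappa+\|Z_t\|_{L^2}.
\]
The bound $|\sigma(t,0,0,\boldsymbol\delta_0\times\nu)|\le K$ holds for all $\nu$ outside a single null set of times, because $\cP_2(\R^{m\times d})$ is separable and $\sigma$ is continuous in the measure. Therefore (H.\ref{H}) and the bound on $Z$ give, a.e.,
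\[
|X_t|+|Y_t|+|Z_t|+|\sigma_t|\le C(\kappa+|X_t|),\qquad|b_t|+|f_t|\le\beta_t+C(\kappa+|X_t|),
\]
where $\beta_t=|b(t,0,0,\boldsymbol\delta_0)|+|f(t,0,0,0,\boldsymbol\delta_0)|+2L\|Z_t\|_{L^2}$ satisfies $\|\beta\|_{L^2(0,T)}\le C\kappa$.

Suppose that $\xi_0\in L^p$, and let $\rho$ be the first time at which $|X-\xi_0|$ reaches a given level. By the forward equation and BDG, the finite function $u(t)=\E\sup_{r\le t\wedge\rho}|X_r|^p$ satisfies
\[
u(t)\le C_{(p)}\Big((1+\|\xi_0\|_{L^p})^p+\int_0^tu(r)\,\dd r\Big).
\]
Applying Gronwall's lemma and letting the level tend to infinity, we obtain $\|X\|_{\cS^p}\le C_{(p)}(1+\|\xi_0\|_{L^p})$. We take $G=C(\kappa+\sup_t|X_t|)$.
\end{proof}

Our second choice of $\phi$ bounds the increments of $Z$ in terms of those of $\sigma$. Fix a Borel set $D\subset(0,T)$ of full measure such that every $s\in D$ is a Lebesgue point of both $(\sigma_t)$ and $(Z_t)$, and satisfies $|\sigma_s|+|Z_s|\le G$ a.s.

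\begin{Proposition}\label{prop:var}
Let $p\ge2$ with $\xi_0\in L^p$, and let $s_0<\dots<s_N$ be points of $D$. For $H\in\{\sigma,Z\}$, write $\Delta_kH=H_{s_k}-H_{s_{k-1}}$ and $V(H)=(\sum_{k=1}^N\E|\Delta_kH|^p)^{1/p}$. Then
\[
V(Z)\le C\big(V(\sigma)+\|G\|_{L^p}\big).
\]
\end{Proposition}

\begin{proof}
It suffices to treat the case $s_N-s_0<\tau$. Indeed, the points can be split into at most $\lceil T/\tau\rceil$ consecutive groups of this kind, and each increment between two groups has $L^p$-norm at most $2\|G\|_{L^p}$.

We first write \eqref{eq:dual} in discrete form. For $k=0,\dots,N$, let $\zeta_k$ be a bounded $\cF_{s_k}$-measurable $\R^{d\times m}$-valued random variable, and put $S_j(H)=\sum_{k=0}^jH_{s_k}\zeta_k$. For small $h>0$, apply \eqref{eq:dual} on $[s_0,s_N+h]$ with $\phi=h^{-1}\sum_k\zeta_k\mathbf 1_{[s_k,s_k+h)}$. As the $s_k$ are Lebesgue points, replacing $H_r$ by $H_{s_k}$ on $[s_k,s_k+h)$ changes $\int_{s_0}^\cdot H_r\phi_r\,\dd r$ by a process whose supremum tends to $0$ in $L^1$ as $h\downarrow0$. After this replacement, the integral moves along the segments joining $0,S_0(H),\dots,S_N(H)$. In the limit we get
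\begin{equation}\label{eq:discrete}
\E\tr S_N(Z)\le C_0\,\E\max_j|S_j(\sigma)|+\frac12\,\E\max_j|S_j(Z)|.
\end{equation}
Let $q=p/(p-1)\le2$. Since $H_{s_k}\in L^p$, truncation extends \eqref{eq:discrete} to all $\zeta_k\in L^q(\cF_{s_k})$.

For $1\le k\le N$, define
\[
\eta_k=|\Delta_kZ|^{p-2}(\Delta_kZ)^*,\qquad\bar\eta_k=\E[\eta_k\mid\cF_{s_{k-1}}].
\]
By Jensen's inequality,
\begin{equation}\label{eq:eta}
\Big(\sum_k\E|\bar\eta_k|^q\Big)^{1/q}\le\Big(\sum_k\E|\eta_k|^q\Big)^{1/q}=V(Z)^{p-1}.
\end{equation}
Choose $\zeta_k=\eta_k-\bar\eta_{k+1}$, with the convention $\eta_0=\bar\eta_{N+1}=0$. This variable is $\cF_{s_k}$-measurable, and summation by parts gives
\begin{equation}\label{eq:parts}
S_j(H)=\sum_{k=1}^j(\Delta_kH)\eta_k+\sum_{k=1}^jH_{s_{k-1}}(\eta_k-\bar\eta_k)-H_{s_j}\bar\eta_{j+1}.
\end{equation}
The second sum is a martingale in $j$. In particular, $\E\tr S_N(Z)=V(Z)^p$.

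We now bound the expected maximum over $j$ of the norm of each term in \eqref{eq:parts}, using H\"older's inequality and \eqref{eq:eta}. The first term contributes at most $V(H)V(Z)^{p-1}$. By BDG, and because $q\le2$, the second contributes at most
\[
C\,\E\Big[G\Big(\sum_k|\eta_k-\bar\eta_k|^2\Big)^{1/2}\Big]\le C\,\E\Big[G\Big(\sum_k|\eta_k-\bar\eta_k|^q\Big)^{1/q}\Big]\le2C\|G\|_{L^p}V(Z)^{p-1}.
\]
The third contributes at most $\E[G(\sum_k|\bar\eta_k|^q)^{1/q}]\le\|G\|_{L^p}V(Z)^{p-1}$. Altogether,
\[
\E\max_j|S_j(H)|\le\big(V(H)+C\|G\|_{L^p}\big)V(Z)^{p-1},\qquad H\in\{\sigma,Z\}.
\]
Thus \eqref{eq:discrete} yields
\[
V(Z)^p\le\big(C_0V(\sigma)+\tfrac12V(Z)+C\|G\|_{L^p}\big)V(Z)^{p-1}.
\]
As $V(Z)$ is finite, the claim follows.
\end{proof}

It remains to collect the estimates and to define $Z$ at the times outside $D$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\kappa_p=1+\|\xi_0\|_{L^p}$. The estimates for a given $p$ are trivial unless $\kappa_p<\infty$, which we assume.

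Item (\ref{it:bound}) is contained in Lemma \ref{lem:bound}. By \eqref{eq:G}, the Cauchy-Schwarz inequality and BDG, the left-hand side in Item (\ref{it:XY}) is at most $C_{(p)}(\|\beta\|_{L^2(0,T)}+\|G\|_{L^p})|t-s|^{1/2}$. This proves Item (\ref{it:XY}).

Under the assumptions of Item (\ref{it:Z}), we may replace $\mu_t$ by $\PP_{(X_t,Y_t,0)}$ in $\sigma_t$. Then \eqref{eq:sigma}, the Lipschitz property of $\sigma$ and the first two items give
\[
\|\sigma_t-\sigma_s\|_{L^p}\le C_{(p)}\kappa_p|t-s|^{1/2}+C\|(X_t-X_s,Y_t-Y_s)\|_{L^p}\le C_{(p)}\kappa_p|t-s|^{1/2}.
\]
Since $\sum_k(s_k-s_{k-1})^{p/2}\le T^{p/2}$, Proposition \ref{prop:var} shows that
\begin{equation}\label{eq:onD}
\sum_{k=1}^N\E|Z_{s_k}-Z_{s_{k-1}}|^p\le C_{(p)}\kappa_p^p\qquad\text{for all }s_0<\dots<s_N\text{ in }D.
\end{equation}
By Fatou's lemma, \eqref{eq:pvar} follows for every version $\hat Z$ with the following property:
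\begin{equation}\label{eq:good}
\text{each }t\in[0,T]\text{ is the limit of points }u_j\in D\text{ such that }Z_{u_j}\to\hat Z_t\text{ in probability.}
\end{equation}
A version that is continuous in probability satisfies \eqref{eq:good}, since $\hat Z_t=Z_t$ a.s.\ for a.e.\ $t$.

We next construct a version satisfying \eqref{eq:good}, using only the case $p=2$. Let $\Lambda(t)$ be the supremum of $\sum_k\E|Z_{s_k}-Z_{s_{k-1}}|^2$ over all finite increasing sequences in $D\cap(0,t]$. Then $\Lambda$ is bounded and nondecreasing on $(0,T]$, and
\[
\E|Z_t-Z_s|^2\le\Lambda(t)-\Lambda(s)\qquad\text{for }s<t\text{ in }D.
\]
Put $\hat Z_t=Z_t$ for $t\in D$. Let $\hat Z_0$ be the $L^2$-limit of $Z_s$ as $s\downarrow0$ in $D$, which is $\cF_0$-measurable. For the remaining $t$, enumerate a countable dense subset of $D$, and let $u_j(t)$ be its first element $u\in(t-1/j,t)$ with $\Lambda(t-)-\Lambda(u)\le4^{-j}$. Then $\|Z_{u_{j+1}(t)}-Z_{u_j(t)}\|_{L^2}\le2^{-j}$, so $Z_{u_j(t)}$ converges a.s. Let $\hat Z_t$ be the limit, and $0$ where it does not exist. Each $u_j$ is a countably valued Borel function with $u_j(t)<t$, so $\hat Z$ is progressively measurable. It is thus a version satisfying \eqref{eq:good}.

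Finally, let $Z$ denote any version satisfying \eqref{eq:pvar}, and put $r_i(\theta)=t_i+\theta(t_{i+1}-t_i)$ for $\theta\in(0,1)$. By Jensen's inequality, the sum in \eqref{eq:path} is at most
\[
|\pi|^{p/2}\int_0^1\sum_{i=0}^{N-1}\Big(\E|Z_{r_i(\theta)}-Z_{t_i}|^p+\E|Z_{t_{i+1}}-Z_{r_i(\theta)}|^p\Big)\,\dd\theta.
\]
The integrand is at most $C_{(p)}\kappa_p^p$, by \eqref{eq:pvar} for the partition $t_0<r_0(\theta)<t_1<\dots<r_{N-1}(\theta)<t_N$. This proves \eqref{eq:path}.
\end{proof}

We close with a comparison of the two approaches. The obstacle identified in \cite{RSZ} is that $\sigma(t,x,v(t,x),\mu_t)$ has no known regularity in $t$ for fixed $x$, which prevents the usual mollification argument. It does not arise here, because the shifted triple is compared with the original one only at equal times, and time regularity is needed only for the single process $(\sigma_t)$. The loss of $\varepsilon$ in \cite{RSZ} comes from applying H\"older's inequality to the three factors in the formula for $Z$, and it disappears with that formula. The formula does give further information, notably a version of $Z$ with continuous paths. That is not part of the theorem, and we do not prove it here.

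\end{document}
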